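\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage[compress]{cite}

\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\id}{id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\jet}{\mathrm{j}}
\newcommand{\Hyp}{\mathcal{S}}
\newcommand{\amin}{\underline{a}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Robust Weak Symmetry and a Smoothness Threshold\\ for Hyperbolic Diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical symmetry of a system on a closed manifold is typically destroyed by perturbation. We show that the weak invariance of Welde and van Goor behaves differently once the group action is allowed finite smoothness. On every closed manifold and for every finite $k$, there is a $C^1$-open, $C^0$-dense set of smooth diffeomorphisms, each weakly invariant under a Lie group action with $C^k$ generators and an open orbit. We then determine how far $k$ can be raised. Consider a generic diffeomorphism satisfying Axiom A and strong transversality, and an integer $k$ exceeding the ratio of fastest to slowest rates of attraction at its attractors (and of repulsion at its repellers). A weak symmetry of class $C^k$ exists if and only if $k$ lies below an explicit threshold determined by the periodic orbits. In particular, no smooth one exists. For each $k \geq 2$, every closed manifold carries an open set of diffeomorphisms that all have a weak symmetry of class $C^k$ with an open dense orbit, but generically have none of class $C^{k+1}$ and no classical symmetry of class $C^2$. All symmetry groups here have positive dimension.
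\end{abstract}

\section{Introduction}

Symmetry lets a nonlinear system be split into simpler parts \cite{Grizzle1985}, and the related group affine structure underlies successful observer designs \cite{Barrau2017}. Welde and van Goor \cite{Welde2026} unified the two through \textit{weak invariance}, in which the dynamics commute with a group action up to an automorphism of the group. With Link, they extended the notion to control systems and enlarged the four-dimensional symmetry of an aerial vehicle to a nine-dimensional weak one \cite{Link2026}. These works concern systems with exact structure. They leave open how much larger the new class is, and in particular whether a system can remain in it under \textit{all} small perturbations.

For classical (or ``strong'') symmetry, this is a form of Smale's centralizer problem \cite{Smale1998}, and the known results point to fragility. A diffeomorphism commutes only with its own powers for an open dense set on the circle \cite{Kopell1970}, for a $C^\infty$-residual set under Axiom A and strong transversality \cite{Palis1989}, and for a $C^1$-residual set on any closed manifold \cite{BCW2009}. Related results hold for vector fields \cite{Sad1979, Leguil2018}. Diffeomorphisms that normalize an abelian group also arise in the study of solvable group actions on the interval, the circle, and spheres \cite{Burslem2004, BMNR2013, Asaoka2012, Mann2019}, where smoothness at the global fixed points is known to matter. That literature fixes a group and studies its actions, whereas we are given a single map and ask whether any group is normalized by it.

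In this work, we show that weak symmetry can be robust, and we find the limit of this phenomenon for hyperbolic diffeomorphisms. The dynamics are always smooth, but we allow the generators of the action to be merely $C^k$. After fixing notation (in Sec.~\ref{sec:prelim}), we prove (in Sec.~\ref{sec:sink}) that a sufficiently strong sink forces a weak symmetry on the whole manifold, whatever the dynamics elsewhere. For each finite $k$, this yields a $C^1$-open and $C^0$-dense set of weakly invariant diffeomorphisms. We then give (in Sec.~\ref{sec:threshold}) explicit numbers $r(f)$ and $\rho(f)$ such that, for generic $f$ satisfying Axiom A and strong transversality and for integers $k > \rho(f)$, a weak symmetry of class $C^k$ exists exactly when $k < r(f)$. Thus the smooth actions assumed in \cite{Welde2026} occur only for a meagre subset of this class. Finally (in Sec.~\ref{sec:examples}), we exhibit open sets of diffeomorphisms and of vector fields in which weak symmetry is always present and nontrivial strong symmetry is generically absent. On the circle, weak symmetry of class $C^2$ even holds on an open dense set.

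Several of our tools are classical. The symmetry inside a basin comes from Sternberg's normal form \cite{Sternberg1957}, and our estimate at the boundary of the basin is in the spirit of the $C^r$ section theorem \cite{HPS1977}. The idea of perturbing along a wandering orbit, so that the constraints from its two ends disagree, is taken from \cite{Kopell1970, Palis1989}. To our knowledge, the robustness of weak symmetry and the threshold $r(f)$ are new.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Throughout, $M$ is a closed connected Riemannian manifold of dimension $n \geq 1$, and $\Diff(M)$ is its group of smooth ($C^\infty$) diffeomorphisms. A property is \textit{generic} if it holds on a residual set in the $C^\infty$ topology. We write $f_*X = \diff f \circ X \circ f^{-1}$ and $f^* = (f^{-1})_*$. A field is $C^{k-1,1}$ if it is $C^{k-1}$ with Lipschitz derivatives of order $k-1$.

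\subsection{Weak Symmetry of Finite Smoothness}

\begin{definition}
Let $1 \leq k \leq \infty$. A \textit{weak symmetry of class $C^k$} of $f \in \Diff(M)$ is an effective $C^1$ action $\Phi$ of a positive-dimensional Lie group $G$, whose infinitesimal generators $\xi_M$ are $C^k$, such that
\begin{equation*}
f \circ \Phi_g = \Phi_{\sigma(g)} \circ f \quad \text{for all } g \in G
\end{equation*}
for some automorphism $\sigma$ of $G$. It is \textit{strong} if $\sigma = \id_G$. For a vector field $V$, we require instead that $\diff\Phi\big(W(g), V(x)\big) = V \circ \Phi(g,x)$ for some vector field $W$ on $G$.
\end{definition}

For smooth actions these are the conditions of \cite{Welde2026}, where $\sigma$ is shown to be an automorphism automatically. Any action that is $C^{k+1}$ as a map has $C^k$ generators.

An \textit{eigenfield} of $f$ is a nonzero complex vector field $X$ with $f_*X = \lambda X$ for some $\lambda \in \mathbb{C}$, so that
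\begin{equation}
\diff f^i \circ X = \lambda^i \, X \circ f^i \quad \text{for all } i \in \mathbb{Z}.
\label{eq:eigen}
\end{equation}
A weak symmetry satisfies $f_*\xi_M = (\diff\sigma\, \xi)_M$. Hence an eigenvector of $\diff \sigma$ gives a $C^k$ eigenfield, with $\lambda = 1$ if the symmetry is strong. Conversely, a nonzero, finite-dimensional, $f_*$-invariant space of commuting real $C^k$ fields integrates to a weak symmetry of class $C^k$.

\subsection{Periodic Points and Sinks}

Let $q$ have period $m$. Its \textit{multipliers} are the eigenvalues $\mu$ of $\diff f^m_q$, and its \textit{exponents} are the numbers $\frac1m \log|\mu|$. The largest and smallest exponents are $\chi^+(q)$ and $\chi^-(q)$. The absolute values of the negative exponents are the \textit{contraction rates}. We denote the largest by $a(q)$ and the smallest by $\amin(q)$, and set $\rho(q) = a(q)/\amin(q)$.

The manifolds $W^s(q)$ and $W^u(q)$ are the stable and unstable manifolds of $q$ under $f^m$. A \textit{sink} is a periodic point $p$ whose exponents are all negative, and $B(p)$ is the basin of its orbit.

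\begin{fact}[\cite{Sternberg1957}]
\label{fact:sternberg}
Let $q$ be a hyperbolic point of period $m$, and let $A$ be the restriction of $\diff f^m_q$ to the stable space $E^s$, with eigenvalues $\mu_j$. There is a smooth diffeomorphism $h : W^s(q) \to E^s$ with $h(q)=0$ such that, in complex Jordan coordinates, $h \circ f^m \circ h^{-1} - A$ is a linear combination of monomials $y^\alpha e_j$ with $|\alpha| \geq 2$ and $\mu^\alpha = \mu_j$.
\end{fact}

The local chart of \cite{Sternberg1957} extends to $W^s(q)$ by iteration, because the normal form is a triangular polynomial diffeomorphism attracting all of $E^s$ to the origin. If no such relation $\mu^\alpha = \mu_j$ holds, as when $\rho(q) < 2$, then $h$ \textit{linearizes} $f^m$. Likewise, a flow is smoothly linearized on the basin of an equilibrium that is a sink with $\rho < 2$.

\subsection{Hyperbolic Diffeomorphisms}

Let $\Hyp \subset \Diff(M)$ be the set of diffeomorphisms satisfying Axiom A and strong transversality. It includes the Morse--Smale and Anosov diffeomorphisms. The nonwandering set of $f \in \Hyp$ is a finite union of \textit{basic sets}. Those that are attractors are either orbits of sinks or infinite.

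\begin{fact}[cf. \cite{Smale1967, Robinson1976, Shub1987}]
\label{fact:hyp}
The set $\Hyp$ is $C^1$-open, and each $f \in \Hyp$ is conjugate to its neighbors by homeomorphisms near the identity. Moreover:
\begin{enumerate}
\item[(i)] The basins of the attractors have dense union.
\item[(ii)] The stable and unstable manifolds of a periodic orbit in a basic set $\Lambda$ are dense in $W^s(\Lambda)$ and $W^u(\Lambda)$. An infinite basic set has infinitely many periodic points, each with a homoclinic point.
\item[(iii)] If $p$ is a sink and a basic set $\Lambda$ meets $\partial B(p)$, then $W^u(\Lambda)$ meets $B(p)$.
\end{enumerate}
\end{fact}

Item (iii) is the usual consequence of the inclination lemma and the absence of cycles.

\subsection{Jets and Their Growth}

Fix a finite $k \geq 1$. Let $J_x$ be the space of $k$-jets $\jet_x X$ of complex vector fields at $x$. Pullback by $f^i$ defines linear maps
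\begin{equation*}
T^i_x : J_{f^i(x)} \to J_x, \quad \jet_{f^i(x)} X \mapsto \jet_x\big((f^i)^*X\big),
\end{equation*}
which preserve the filtration by order of vanishing. The graded piece of order $d \leq k$ consists of homogeneous polynomial fields $P$ of degree $d$, and $T^i_x$ acts on it by $P \mapsto L^{-1} \circ P \circ L$, where $L = \diff f^i_x$. For the supremum norm on the unit ball, this map has norm
\begin{equation}
\|L^{-1}\| \, \|L\|^d.
\label{eq:block}
\end{equation}
For a compact invariant set $K$, we therefore define
\begin{equation*}
\Gamma_k(K) = \lim_{i \to \infty} \tfrac1i \log \max_{x \in K} \|(\diff f^i_x)^{-1}\| \max\big(1, \|\diff f^i_x\|\big)^k.
\end{equation*}
The limit exists by subadditivity.

\begin{fact}
\label{fact:growth}
$\Gamma_k(K)$ is the supremum of $k \max(0,\chi^+) - \chi^-$ over the ergodic measures on $K$, where $\chi^\pm$ are their extreme Lyapunov exponents \cite{Schreiber1998}. The exponents of an ergodic measure on a basic set are simultaneously approximated by those of periodic points of that set \cite[Thm.~1.4]{Kalinin2011}.\footnote{The cited theorem concerns H\"older matrix cocycles. The derivative becomes one after coding the basic set by a Markov partition.}
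\end{fact}

\section{Weak Symmetry from a Sink}
\label{sec:sink}

In this section, $f$ need not lie in $\Hyp$. A linear map is weakly invariant under translations, so Fact~\ref{fact:sternberg} suggests a weak symmetry on each basin. The issue is whether it extends across the boundary of the basin, which may be fractal. We show that it does when the sink contracts faster than jets grow along that boundary.

\begin{proposition}
\label{prop:construct}
Let $p$ be a sink of period $m$, and let $E \subseteq \T_pM$ be the sum of the generalized eigenspaces of $A = \diff f^m_p$ whose contraction rates exceed both $\Gamma_k(\partial B(p))$ and $a(p) - \amin(p)$. If $E \neq 0$, then $f$ has a weak symmetry of class $C^k$ with $G = E^m$. It fixes every point outside $B(p)$, and its first factor acts on $W^s(p)$ by translations in the chart $h$.
\end{proposition}

\begin{proof}
Let $F = h \circ f^m \circ h^{-1}$. If a monomial of degree at least two involves a coordinate of $E$, the contraction rates of its factors sum to more than $a(p)$, so it cannot occur in $F$. Thus $F(y+v) = F(y) + Av$ for $v \in E$. The fields $X_v = h^*v$ on $B_0 = W^s(p)$ therefore commute, depend linearly on $v \in E$, and satisfy
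\begin{equation}
X_v = (f^m)^* X_{Av}.
\label{eq:pull}
\end{equation}
We claim that their extensions by zero are $C^k$.

Choose $\gamma < \gamma'$ strictly between $\Gamma_k(\partial B(p))$ and the smallest contraction rate on $E$. Take a multiple $N$ of $m$ so large that $\|A^{N/m}|_E\| \leq e^{-N\gamma'}$, and that the norms \eqref{eq:block} with $i = N$ are less than $e^{N\gamma}$ for all $d \leq k$ and $x \in \partial B(p)$.

Split the jet bundle continuously into its graded pieces. Then $T^N$ is block triangular, and multiplying the norms of the pieces by suitable constants makes its off-diagonal blocks uniformly as small as we wish. We obtain a continuous norm on jets and an open set $U \supset \partial B(p)$, with $p \notin \overline{U}$, such that $\|T^N_x\| \leq e^{N\gamma}$ for all $x \in U$.

Since $\partial B_0 \subseteq \partial B(p)$, the set $K = \overline{B_0} \setminus U$ is a compact neighborhood of $p$ in $B_0$. For $x \in B_0$, let $l = l(x) \geq 0$ be least with $f^{Nl}(x) \in K$. By \eqref{eq:pull},
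\begin{equation*}
|\jet_x X_v| \leq e^{Nl\gamma} \max_{y \in K} |\jet_y X_{A^{Nl/m}v}| \leq C e^{-Nl(\gamma' - \gamma)} |v|.
\end{equation*}
The set $\partial B_0$ is compact, $f^N$-invariant, and disjoint from $K$, so $l(x) \to \infty$ as $x \to \partial B_0$. Hence all derivatives of $X_v$ of order at most $k$ tend to zero at $\partial B_0$. By the mean value theorem, the extension by zero is $C^k$, with vanishing $k$-jet outside $B_0$.

Finally, the sets $f^i(B_0)$ with $0 \leq i < m$ are disjoint. The fields $f^i_*X_v$ thus commute, and by \eqref{eq:pull} they span an $f_*$-invariant space isomorphic to $E^m$.
\end{proof}

Note that $E \neq 0$ whenever $a(p) > \Gamma_k(\partial B(p))$. If
\begin{equation}
\rho(p) < 2 \quad \text{and} \quad \amin(p) > \Gamma_k(\partial B(p)),
\label{eq:full}
\end{equation}
then $E = \T_pM$, and $W^s(p)$ is a single orbit. These hypotheses are strict inequalities on first derivatives, which is the source of robustness.

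\begin{theorem}
\label{thm:robust}
For every finite $k \geq 1$, there is a $C^1$-open and $C^0$-dense subset of $\Diff(M)$, each element of which has a weak symmetry of class $C^k$ with an open orbit.
\end{theorem}

\begin{proof}
Diffeomorphisms with a sink are $C^0$-dense, since one may close up a recurrent orbit and then contract a small ball around the resulting periodic point. So let $f$ have a sink $p$ of period $m$. In a suitable chart centered at $p$, take an arbitrarily small closed ball $D$ on which $|f^m(y)| \leq \theta|y|$ with $\theta < 1$, and such that $D, \dots, f^{m-1}(D)$ are disjoint. Let
\begin{equation}
\kappa = \log \max_{x \in M} \|(\diff f_x)^{-1}\| \max\big(1, \|\diff f_x\|\big)^k.
\label{eq:kappa}
\end{equation}
Choose a radial diffeomorphism $\psi$ supported in the interior of $D$, with $|\psi(y)| \leq |y|$ and $\diff\psi_0 = \delta \id$. Then $f \circ \psi$ is $C^0$-close to $f$, agrees with $f$ outside $D$, and has $D$ in the basin of $p$. Its contraction rates at $p$ are those of $f$ plus $\frac1m\log(1/\delta)$. For small $\delta$, it therefore satisfies $\rho(p) < 2$ and $\amin(p) > \kappa + 1$.

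For every map $C^1$-close to $f \circ \psi$, the continuation of $p$ satisfies the same two inequalities and its basin contains $D$. Moreover, the analog of \eqref{eq:kappa} over $M \setminus D$ is at most $\kappa + 1$. The boundary of the basin is invariant and avoids $D$, so $\Gamma_k \leq \kappa + 1$ there, and \eqref{eq:full} holds.
\end{proof}

\section{The Smoothness Threshold}
\label{sec:threshold}

We now show that, for generic $f \in \Hyp$ and all $k$ above an explicit bound, no Lie group action achieves more smoothness than Proposition~\ref{prop:construct} provides.

\begin{definition}
Let $f \in \Hyp$. For a sink $p$, let $Q(p)$ be the set of periodic points $q$, not on the orbit of $p$, such that $W^u(q)$ meets $B(p)$. Set
\begin{equation}
r(p) = \inf_{q \in Q(p)} \frac{a(p) + \chi^-(q)}{\chi^+(q)}.
\label{eq:r}
\end{equation}
The \textit{threshold} $r(f)$ is the largest value of $r(p)$ among the sinks of $f$ and of $f^{-1}$, or zero if there are none. The \textit{spread} $\rho(f)$ is the supremum of $\rho(q)$ over the periodic points in the attractors of $f$ and of $f^{-1}$. Quantities attached to $f^{-1}$ are computed for that map.
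\end{definition}

The nonempty compact invariant set $\partial B(p)$ meets a basic set, so $Q(p) \neq \emptyset$ by Fact~\ref{fact:hyp}. By uniform hyperbolicity, $\chi^+$ lies between two positive constants on $Q(p)$, and $r(f)$ and $\rho(f)$ are finite.

\begin{remark}
To see where \eqref{eq:r} comes from, consider the linear map $(x,y) \mapsto (e^{\chi^-}x, e^{\chi^+}y)$. The field $|y|^r \partial_x$ has eigenvalue $e^{-a}$ exactly when $r = (a + \chi^-)/\chi^+$. The sink dictates the eigenvalue, and the orbits on the boundary of its basin then dictate the smoothness.
\end{remark}

\subsection{Existence Below the Threshold}

\begin{proposition}
\label{prop:below}
If $f \in \Hyp$ and $1 \leq k < r(f)$, then $f$ has a weak symmetry of class $C^k$.
\end{proposition}

\begin{proof}
Since $f$ and $f^{-1}$ have the same weak symmetries, we may assume $k < r(p)$ for a sink $p$ of $f$. There is $c > 0$ such that, for all $q \in Q(p)$,
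\begin{equation*}
k\chi^+(q) - \chi^-(q) \leq a(p) - \big(r(p) - k\big)\chi^+(q) \leq a(p) - c.
\end{equation*}
An ergodic measure on $\partial B(p)$ is supported in a basic set, all of whose periodic points lie in $Q(p)$ by Fact~\ref{fact:hyp}. Fact~\ref{fact:growth} then gives $\Gamma_k(\partial B(p)) \leq a(p) - c$, and Proposition~\ref{prop:construct} applies.
\end{proof}

\subsection{Constraints on Eigenfields}

The future of an orbit confines an eigenfield to a finite-dimensional space, while its past imposes a linear condition on the jet. We state these two constraints in turn.

\begin{lemma}
\label{lem:forward}
Let $q$ be a hyperbolic point of period $m$ with $\rho(q) < k$, and suppose $h$ linearizes $f^m$ on $W^s(q)$. Let $X$ be a $C^{k-1,1}$ eigenfield with $|\lambda| \leq 1$. Then $X$ is tangent to $W^s(q)$, and $h_*X$ is a polynomial field of degree less than $k$. If $h_*X \neq 0$, then $|\lambda| \geq e^{-a(q)}$. If $A$ is diagonalizable, each monomial $y^\alpha e_j$ of $h_*X$ satisfies $\lambda^m = \mu_j/\mu^\alpha$.
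\end{lemma}

\begin{proof}
By \eqref{eq:eigen}, the forward iterates of $X(x)$ are bounded, which for $x \in W^s(q)$ implies tangency. The field $Y = h_*X$ satisfies
\begin{equation}
Y(y) = \lambda^{mi} A^{-i} \, Y(A^i y) \quad \text{for all } i \geq 0.
\label{eq:linear}
\end{equation}
So does its Taylor polynomial of degree $k-1$ at the origin, and hence so does the remainder, which is $O(|y|^k)$. Since $a(q) < k\,\amin(q)$, we have $\|A^{-i}\|\|A^i\|^k \to 0$, and \eqref{eq:linear} forces the remainder to vanish. If $|\lambda| < e^{-a(q)}$, then $\lambda^{mi}A^{-i} \to 0$, so $Y = 0$. The last claim follows by comparing coefficients in \eqref{eq:linear}.
\end{proof}

\begin{lemma}
\label{lem:backward}
Let $q$ be a hyperbolic periodic point, $x \in W^u(q)$, and $\beta < k\chi^+(q) - \chi^-(q)$. Then
\begin{equation*}
S_x = \Big\{ \zeta \in J_x : \sup_{i \geq 0} e^{-\beta i} \big|T^i_{f^{-i}(x)} \zeta\big| < \infty \Big\}
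\end{equation*}
is a proper subspace of $J_x$. It contains $\jet_xX$ for every $C^{k-1,1}$ eigenfield $X$ with $|\lambda| \geq e^{-\beta}$ that is smooth near $x$.
\end{lemma}

\begin{proof}
Let $L_i$ be the derivative of $f^i$ at $f^{-i}(x)$, and let $m$ be the period of $q$. In charts, $L_{mi}$ is a product of invertible matrices converging to $\diff f^m_q$. By the usual invariant cone argument, such a product grows at the rate of the spectral radius of the limit, and the same holds for the inverses. Thus $\frac1i\log\|L_i\| \to \chi^+(q)$ and $\frac1i\log\|L_i^{-1}\| \to -\chi^-(q)$.

By \eqref{eq:block} with $d = k$, the operators $e^{-\beta i}T^i_{f^{-i}(x)}$ have unbounded norms. As $J_x$ has finite dimension, $S_x \neq J_x$. Finally, $X$ is smooth near each $f^{-i}(x)$ by \eqref{eq:eigen}, and
\begin{equation*}
T^i_{f^{-i}(x)} \, \jet_x X = \lambda^{-i} \, \jet_{f^{-i}(x)} X.
\end{equation*}
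The jets on the right are bounded in terms of the $C^{k-1,1}$ norm of $X$.
\end{proof}

The next lemma, proved in the appendix, will let us put the two constraints in conflict.

\begin{lemma}
\label{lem:move}
Let $S$ be a proper subspace of $J_x$, and let $X$ be a smooth complex field on a ball $D$ around $x$ that vanishes identically on no neighborhood of $x$. There are diffeomorphisms $\psi$ supported in $D$, arbitrarily $C^\infty$-close to the identity, with $\jet_x(\psi^*X) \notin S$.
\end{lemma}

\subsection{Generic Nonexistence}

For $k \geq 2$ and $b \in \{0, \infty\}$, let $\mathcal{O}_{k,b}$ be the set of $f \in \Hyp$ such that:
\begin{itemize}
\item each infinite attractor contains two distinct periodic orbits with $\rho < k$, and
\item each sink $p$ has $\rho(p) < k$, and some $q \in Q(p)$ satisfies $\min\big(b, a(p)\big) < k\chi^+(q) - \chi^-(q)$.
\end{itemize}
This set is open, because the finitely many orbits involved persist, their exponents vary continuously, and $W^u(q)$ continues to meet $B(p)$. The value $b = 0$ will handle strong symmetry, and $b = \infty$ will handle weak symmetry.

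\begin{proposition}
\label{prop:generic}
A generic $f \in \mathcal{O}_{k,b}$ has no $C^{k-1,1}$ eigenfield with $e^{-b} \leq |\lambda| \leq 1$.
\end{proposition}

\begin{proof}
Call such eigenfields \textit{admissible}. For $C \in \mathbb{N}$, the maps having an admissible eigenfield with supremum norm $1$ and $C^{k-1,1}$ norm at most $C$ form a closed set, by the Arzel\`a--Ascoli theorem. It thus suffices to remove all admissible eigenfields from a given $f \in \mathcal{O}_{k,b}$ by finitely many arbitrarily small perturbations.

\textit{Step 1: Multipliers.} Select the sinks, and two orbits with $\rho < k$ in each infinite attractor. The matrices $\diff f^m$ of these orbits can be perturbed freely and independently. Any nontrivial multiplicative relation with integer exponents among their eigenvalues confines them to a proper algebraic set. We may therefore assume that there is no such relation. Each selected orbit then has simple multipliers and a linearizing chart. Later perturbations will be supported away from these orbits, and we keep the charts unchanged near them.

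\textit{Step 2: Sinks.} Let $p$ be a sink with chart $h$, and let $q$ be as in the definition of $\mathcal{O}_{k,b}$. Moving $q$ along its orbit, we may assume that $W^u(q)$ meets $W^s(p)$. Define the spaces $S_x$ using $\beta = \min(b, a(p))$. Let $\mathcal{P}$ be the space of complex polynomial fields on $\T_pM$ of degree less than $k$. Given points $x_1, \dots, x_l \in W^u(q) \cap W^s(p)$, set
\begin{equation*}
\mathcal{K} = \big\{ P \in \mathcal{P} : \jet_{x_i}(h^*P) \in S_{x_i} \text{ for } 1 \leq i \leq l \big\}.
\end{equation*}
By Lemmas~\ref{lem:forward} and~\ref{lem:backward}, $h_*X \in \mathcal{K}$ for every admissible $X$. Starting from $l = 0$, we show how to lower $\dim \mathcal{K}$.

Suppose $0 \neq P \in \mathcal{K}$. The set $W^u(q) \cap W^s(p)$ is nonempty and open in $W^u(q)$, hence uncountable, so it contains a point $x$ on none of the orbits of the $x_i$. Take a closed ball $D \subset W^s(p) \setminus \{p\}$ around $x$ that is disjoint from its other iterates and from the closures of those orbits. By Lemma~\ref{lem:move}, there is $\psi$ supported in $D$ and close to the identity with $\jet_x(\psi^*h^*P) \notin S_x$.

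Replace $f$ by $f \circ \psi$. On $D$ we have $(f \circ \psi)^i = f^i \circ \psi$ for $i \geq 1$, so the linearizing chart becomes $h \circ \psi$ there. The map is unchanged near each $f^{-i}(x)$ with $i \geq 1$, so $x$ remains in $W^u(q)$ and $S_x$ is unchanged. The conditions at $x_1, \dots, x_l$ are also unchanged. Adjoining $x_{l+1} = x$ therefore removes $P$ from $\mathcal{K}$. After at most $\dim \mathcal{P}$ repetitions $\mathcal{K} = 0$, and every admissible eigenfield vanishes on $W^s(p)$, hence on $B(p)$.

\textit{Step 3: Infinite attractors.} Let $q_1, q_2$ lie on the two selected orbits of such an attractor, with periods $m_1, m_2$ and stable multipliers $\mu_j$ and $\nu_j$. Let $h$ be the chart of $W^s(q_1)$, and let $z \neq q_1$ be a homoclinic point of $q_1$.

We first arrange that no coordinate of $h(z)$ in the eigenbasis vanishes. Take a closed ball $D$ around $z$ in the basin, avoiding the selected orbits and the rest of the closure of the orbit of $z$. Choose $z'$ near $z$ in $W^s(q_1)$ such that no coordinate of $h(z')$ vanishes and $f^i(z') \notin D$ for $i \geq 1$. Take $\psi$ supported in $D$ and close to the identity with $\psi(z) = z'$. For $f \circ \psi$, the point $z$ is still homoclinic, and its image in the new chart is $h(z')$.

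Now suppose an admissible $X$ is not identically zero on the basin. By Fact~\ref{fact:hyp}(ii) and \eqref{eq:eigen}, it is not identically zero on $W^s(q_1)$, nor on $W^s(q_2)$. Let $y^\alpha e_j$ be any of its monomials at $q_1$, and $y^{\alpha'} e_{j'}$ any at $q_2$. Lemma~\ref{lem:forward} gives
\begin{equation*}
(\mu_j/\mu^\alpha)^{m_2} = \lambda^{m_1m_2} = (\nu_{j'}/\nu^{\alpha'})^{m_1}.
\end{equation*}
By Step 1 this relation is trivial, so $y^\alpha = y_j$. Hence $|\lambda| = 1$ and $h_*X = \sum_j c_j y_j e_j$. By \eqref{eq:eigen}, the iterates of $X(z)$ are bounded in both time directions, so $X(z)$ is tangent to both $W^s(q_1)$ and $W^u(q_1)$. Transversality gives $X(z) = 0$, and then every $c_j$ vanishes, a contradiction.

The perturbations in Steps 2 and 3 are supported in the basins of the respective attractors. These basins are disjoint and invariant, so the perturbations do not interfere. After all of them, an admissible eigenfield would vanish on a dense set by Fact~\ref{fact:hyp}(i), which is impossible.
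\end{proof}

We can now state our main result.

\begin{theorem}
\label{thm:threshold}
For generic $f \in \Hyp$ and every integer $k > \rho(f)$:
\begin{enumerate}
\item[(i)] $f$ has a weak symmetry of class $C^k$ if and only if $k < r(f)$;
\item[(ii)] $f$ has no strong symmetry of class $C^k$.
\end{enumerate}
In particular, $f$ has no weak symmetry of class $C^\infty$.
\end{theorem}

\begin{proof}
Remove from $\Hyp$ the boundaries of the open sets $\mathcal{O}_{k,b}$, the exceptional sets of Proposition~\ref{prop:generic}, and the images of all these under $f \mapsto f^{-1}$. What remains is residual. Let $f$ belong to it and let $k > \rho(f)$, so that $k \geq 2$. Since $k\chi^+ - \chi^- > 0$ on each $Q(p)$, we have $f \in \mathcal{O}_{k,0}$, which proves (ii).

If $k < r(f)$, Proposition~\ref{prop:below} gives a weak symmetry. Suppose instead that $k \geq r(f)$. By a small perturbation supported near each sink $p$, multiply $\diff f^m_p$ by $1 + \varepsilon$. This lowers $a(p)$ without affecting $Q(p)$ or the other periodic orbits. Since $\chi^+$ is bounded, it makes $r(p) < k$. Thus $f$ lies in the closure of $\mathcal{O}_{k,\infty}$, and hence in $\mathcal{O}_{k,\infty}$ itself. The same holds for $f^{-1}$. So $f$ has no $C^k$ eigenfield with $|\lambda| \leq 1$ or with $|\lambda| \geq 1$, and therefore no weak symmetry of class $C^k$. The last claim follows because $r(f)$ and $\rho(f)$ are finite.
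\end{proof}

Part (ii) is close to the theorem of \cite{Palis1989} on smooth centralizers. We include it so that the two notions of symmetry are compared at the same smoothness.

\begin{remark}
The cascade decomposition of \cite{Welde2026} assumes a free and proper action. When $p$ is a fixed point, the action of Proposition~\ref{prop:construct} is smooth, free, and proper on $B(p)$. Freeness on all of $M$ cannot be robust in $\Hyp$, even in class $C^1$. Indeed, it would give a nowhere vanishing eigenfield, making $\log|\lambda|$ an exponent of every periodic orbit. Each $f \in \Hyp$ has at least two periodic orbits, so this fails on an open dense subset of $\Hyp$.
\end{remark}

\section{Weak Symmetry Without Strong Symmetry}
\label{sec:examples}

\subsection{Diffeomorphisms}

Every degree of smoothness $k \geq 2$ is generically optimal on some open set, on every manifold.

\begin{corollary}
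\label{cor:open}
For each finite $k \geq 2$, there is a nonempty $C^1$-open set $\mathcal{V}_k \subset \Diff(M)$ such that every $f \in \mathcal{V}_k$ has a weak symmetry of class $C^k$ with $G = \R^n$ and an open dense orbit. A generic $f \in \mathcal{V}_k$ has no weak symmetry of class $C^{k+1}$ and no strong symmetry of class $C^2$.
\end{corollary}

\begin{proof}
Take a Morse--Smale gradient field with a single sink $p$, a single source $p'$, and eigenvalues $\pm1$ at every zero (cf. \cite{Smale1961}). Multiply it by a positive function equal to $c = k - \frac12$ near $p$, to $1$ near $p'$, and to $\frac14$ near the saddles. Call the result $V_0$, and let $f_0 \in \Hyp$ be its time-one map.

The basin of $p$ is dense, so $Q(p)$ contains all other fixed points. The ratio in \eqref{eq:r} equals $k + \frac12$ at $p'$ and $4k-3$ at the saddles. For $f_0^{-1}$, we similarly get $r(p') \leq (1+c)/c < 2$. Thus $r(f_0) = k + \frac12$ and $\rho(f_0) = 1$. On a $C^1$-neighborhood $\mathcal{V}_k$ of $f_0$, we still have $r(f) < k+1$, $\rho(f) < 2$, and
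\begin{equation*}
\amin(p) > \max_{q \in Q(p)} \big(k\chi^+(q) - \chi^-(q)\big).
\end{equation*}
By Fact~\ref{fact:growth}, \eqref{eq:full} holds throughout $\mathcal{V}_k$. The claims follow from Proposition~\ref{prop:construct} and Theorem~\ref{thm:threshold}.
\end{proof}

In dimension one, the contrast with Kopell's theorem \cite{Kopell1970} is especially sharp.

\begin{corollary}
Every map in a $C^\infty$-open and dense subset of $\Diff(S^1)$ has a weak symmetry of class $C^2$. Having one of class $C^3$ is not a generic property.
\end{corollary}

\begin{proof}
The Morse--Smale circle diffeomorphisms whose periodic orbits have exponents of distinct absolute values form an open dense set. Inverting $f$ if necessary, the largest absolute value occurs at a sink $p$. Then $r(p) = \min_q \big(1 + a(p)/\chi^+(q)\big) > 2$, and Proposition~\ref{prop:below} applies. The second claim follows from Corollary~\ref{cor:open} with $k = 2$.
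\end{proof}

\subsection{Vector Fields}

A vector field always commutes with its own flow. We show that this can be its only continuous strong symmetry while a weak symmetry is robustly transitive on a dense open set.

\begin{theorem}
Let $n \geq 2$ and $2 \leq k < \infty$. There is a nonempty $C^1$-open set $\mathcal{W}_k$ of smooth vector fields on $M$, each having a weak symmetry of class $C^k$ with $G = \R^n$ and an open dense orbit. For generic $V \in \mathcal{W}_k$, every $C^2$ field commuting with $V$ is a constant multiple of $V$.
\end{theorem}

\begin{proof}
Let $\mathcal{W}_k$ be a small $C^1$-neighborhood of $V_0$ whose time-one maps lie in $\mathcal{V}_k$. For $V \in \mathcal{W}_k$ with flow $\tau$, let $h$ and $h'$ linearize $V$ on the dense basins $B$ and $B'$ of the sink and the source, with $h_*V(y) = Ay$. Proposition~\ref{prop:construct} gives the action with $\Phi_v = h^{-1} \circ (h + v)$ on $B$ and $\Phi_v = \id$ elsewhere. It satisfies $\tau_t \circ \Phi_v = \Phi_{e^{tA}v} \circ \tau_t$. Differentiating at $t = 0$ shows weak invariance with $W(v) = Av$.

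For each $C$, the fields $V$ that commute with some $X$ of $C^{1,1}$ norm at most $C$, at uniform distance at least $1$ from $\R V$, form a closed set. It again suffices to prove density. By Lemma~\ref{lem:forward}, applied to $\tau_1$ and $\tau_{-1}$, a commuting $C^{1,1}$ field is affine in both charts. Since $A$ is invertible, it is linear in the chart $h$.

We repeat Step 2 of Proposition~\ref{prop:generic} with $2$-jets. Now $\mathcal{P}$ is the space of real linear fields commuting with $A$. For $x \in B \cap B'$, the space $S_x$ consists of the $2$-jets of fields that are affine in $h'$. It contains no nonzero $2$-jet whose $1$-jet vanishes.

Suppose $P \in \mathcal{K} \setminus \R A$. As $A^{-1}P$ is not scalar, the commuting fields $V$ and $h^*P$ are independent on a dense open subset of $B$. Pick such a point $x \in B \cap B'$ off the closures of the orbits already used. Take coordinates $(t,z)$ centered at $x$ with $V = \partial_t$ and $h^*P = \partial_{z_1}$.

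Rescale $V$ in a small flow box just downstream of $x$, avoiding those orbits, so that the transit time along the orbit labeled $z$ drops by $s z_1^3$ for $z$ near $0$. This perturbation tends to zero with $s$, and it preserves $S_x$ and the earlier conditions. Near $x$, the chart becomes $h(t + s z_1^3, z)$, so $h^*P$ becomes $\partial_{z_1} - 3s z_1^2\,\partial_t$. The $2$-jet of this field lies in $S_x$ for at most one $s$. Hence finitely many small perturbations give $\mathcal{K} \subseteq \R A$. A commuting field is then a constant multiple of $V$ on $B$, and so on $M$.
\end{proof}

\section{Conclusion}

Weak invariance is a substantially larger class than strong invariance: with any finite smoothness of the action, it holds on open sets of systems on every closed manifold. For generic diffeomorphisms satisfying Axiom A and strong transversality, this cannot be improved to smooth actions, and above the spread $\rho(f)$ the attainable smoothness is decided exactly by the threshold $r(f)$.

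We have not treated the range $r(f) \leq k \leq \rho(f)$, nor proved the threshold for flows. We also do not know whether smooth weak symmetry can be robust outside $\Hyp$. If all Lyapunov exponents on the boundary of a sink's basin vanish, Proposition~\ref{prop:construct} gives a smooth action, so a negative answer would require showing that such boundaries are never robust.

\begin{thebibliography}{99}

\bibitem{Grizzle1985}
J.~Grizzle and S.~Marcus, ``The structure of nonlinear control systems possessing symmetries,'' \emph{IEEE Trans. Automat. Control}, vol.~30, 1985.

\bibitem{Barrau2017}
A.~Barrau and S.~Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Automat. Control}, vol.~62, 2017.

\bibitem{Welde2026}
J.~Welde and P.~van Goor, ``A weak notion of symmetry for dynamical systems,'' arXiv:2604.01914, 2026.

\bibitem{Link2026}
J.~Welde, R.~Link, and P.~van Goor, ``A weak notion of symmetry for control systems,'' arXiv:2609.34173, 2026.

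\bibitem{Smale1998}
S.~Smale, ``Mathematical problems for the next century,'' \emph{Math. Intelligencer}, vol.~20, 1998.

\bibitem{Kopell1970}
N.~Kopell, ``Commuting diffeomorphisms,'' in \emph{Global Analysis}, Proc. Sympos. Pure Math., vol.~14, 1970.

\bibitem{Palis1989}
J.~Palis and J.-C. Yoccoz, ``Rigidity of centralizers of diffeomorphisms,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~22, 1989.

\bibitem{BCW2009}
C.~Bonatti, S.~Crovisier, and A.~Wilkinson, ``The $C^1$ generic diffeomorphism has trivial centralizer,'' \emph{Publ. Math. IH\'ES}, vol.~109, 2009.

\bibitem{Sad1979}
P.~Sad, ``Centralizers of vector fields,'' \emph{Topology}, vol.~18, 1979.

\bibitem{Leguil2018}
M.~Leguil, D.~Obata, and B.~Santiago, ``On the centralizer of vector fields: criteria of triviality and genericity results,'' arXiv:1810.05085, 2018.

\bibitem{Burslem2004}
L.~Burslem and A.~Wilkinson, ``Global rigidity of solvable group actions on $S^1$,'' \emph{Geom. Topol.}, vol.~8, 2004.

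\bibitem{BMNR2013}
C.~Bonatti, I.~Monteverde, A.~Navas, and C.~Rivas, ``Rigidity for $C^1$ actions on the interval arising from hyperbolicity I: solvable groups,'' arXiv:1309.5277, 2013.

\bibitem{Asaoka2012}
M.~Asaoka, ``Rigidity of certain solvable actions on the sphere,'' \emph{Geom. Topol.}, vol.~16, 2012.

\bibitem{Mann2019}
K.~Mann and M.~Wolff, ``Reconstructing maps out of groups,'' arXiv:1907.03024, 2019.

\bibitem{Sternberg1957}
S.~Sternberg, ``Local contractions and a theorem of Poincar\'e,'' \emph{Amer. J. Math.}, vol.~79, 1957.

\bibitem{HPS1977}
M.~Hirsch, C.~Pugh, and M.~Shub, \emph{Invariant Manifolds}, Lecture Notes in Math., vol.~583. Springer, 1977.

\bibitem{Smale1967}
S.~Smale, ``Differentiable dynamical systems,'' \emph{Bull. Amer. Math. Soc.}, vol.~73, 1967.

\bibitem{Robinson1976}
C.~Robinson, ``Structural stability of $C^1$ diffeomorphisms,'' \emph{J. Differential Equations}, vol.~22, 1976.

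\bibitem{Shub1987}
M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{Schreiber1998}
S.~J. Schreiber, ``On growth rates of subadditive functions for semiflows,'' \emph{J. Differential Equations}, vol.~148, 1998.

\bibitem{Kalinin2011}
B.~Kalinin, ``Liv\v{s}ic theorem for matrix cocycles,'' \emph{Ann. of Math.}, vol.~173, 2011.

\bibitem{Smale1961}
S.~Smale, ``On gradient dynamical systems,'' \emph{Ann. of Math.}, vol.~74, 1961.

\end{thebibliography}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:move}]
After pulling back by a diffeomorphism supported in $D$ and close to the identity, we may assume that $u = X(x) \neq 0$. Suppose the claim fails, and let $Y$ be a real field supported in $D$, with flow $\psi_s$. Then $\jet_x(\psi_s^*X) \in S$ for all small $s$, and differentiating gives $\jet_x[Y,X] \in S$. Since $S$ is a complex subspace, the same holds for complex $Y$.

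Work in coordinates centered at $x$, and let $Z$ be a homogeneous polynomial field of degree $d \leq k$. As $u \neq 0$, there is a complex homogeneous field $Y$ of degree $d+1$ with $\partial_u Y = -Z$. Cutting off $Y$ away from $x$, we have near $x$
\begin{equation*}
[Y,X] = \diff X \cdot Y - \diff Y \cdot X = Z + O\big(|y|^{d+1}\big).
\end{equation*}
Descending induction on $d$, starting from $d = k$, shows that $S$ contains the jet of every such $Z$. Thus $S = J_x$, a contradiction.
\end{proof}

\end{document}
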